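# Generic Classification of Minimax Static Regret in Iterative Learning Control with Semialgebraic Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** An iterative learning controller measures the response to one input per trial, and this measurement need not determine the gradient of the cost. We ask which uncertainty models still permit small static regret when the plant varies arbitrarily between trials. We consider semialgebraic models with exact measurements, convex input sets and smooth strongly convex costs. For almost every linear cost term and position of the input set, the deterministic and randomized minimax regrets over $T$ trials have orders
$$(0,0),\qquad(\log T,\log T),\qquad(T,\log T),\qquad\text{or}\qquad(T,\sqrt T).$$
The rate $\sqrt T$ is determined up to a factor $\sqrt{\log T}$ when constraints can be active. The class depends on whether plants with equal outputs remain confusable as the input moves. Genericity cannot be dropped: exceptional nonlinear problems attain every rational exponent in $(0,1/2)$. For linear plants with convex uncertainty, quadratic cost and generic interior optima, we obtain rank tests for both exact and Gaussian measurements.

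## I. Introduction

Iterative Learning Control (ILC) improves a feedforward input over repeated trials. Balta, Iannelli, Smith and Lygeros [1] studied it as an online learning problem in which the plant varies within a known uncertainty set. Their controller replaces the unknown adjoint of the plant by a nominal one. The resulting regret bounds contain a mismatch term that is linear in the number of trials $T$. They remove it when the uncertainty vanishes or tracking is perfect. This leaves open which uncertainty sets force linear regret on every controller, and what can be achieved on the others. The planning-regret analysis of [2] concerns additive errors in known dynamics and does not address this question.

Two extremes are well understood for smooth strongly convex costs. Gradient feedback gives regret of order $\log T$ [3]. Feedback of the cost value alone gives order $\sqrt T$, up to a logarithmic factor [4]–[7]. Output measurements lie between these extremes, at a position that depends on the uncertainty set.

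Classification theorems are known in other settings. They cover finite partial monitoring games [8] and stochastic linear games with finitely many actions [9], while infinite outcome spaces allow a continuum of rates [10]. For a *fixed* unknown plant with stochastic noise, Ziemann and Sandberg [11] found a transition between logarithmic and square-root regret. Liu [12] recently classified affinely parameterized adaptive LQG problems by semialgebraic methods. None of these results covers continuous inputs with an arbitrarily varying plant from a general uncertainty set. In that setting the variation of the plant itself hides information, even without measurement noise.

This work makes three contributions:

1. A classification of deterministic and randomized minimax static regret for generic tasks, on every compact semialgebraic uncertainty set with exact measurements. Nonlinear plants, nonconvex uncertainty and active input constraints are allowed.
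2. Rank tests for linear plants with convex uncertainty. With at least two input coordinates and a nonzero interior nominal optimum, the unstructured model of [1] forces linear regret on *all* deterministic controllers. The diagonal model simulated in [1] permits logarithmic regret, even with Gaussian noise.
3. Examples showing that randomization can reduce regret from $T$ to $\log T$, and that the genericity condition is necessary.

Section II states the problem and Section III proves the classification. Section IV treats convex uncertainty, Section V gives the examples, and Section VI concludes.

*Notation:* Norms are Euclidean, $\|x\|_P^2=x^\top Px$, and $B(x,\kappa)$ is an open ball. Positive constants $c,C$ may change between lines and depend on the problem, but not on $T$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants and refer to large $T$.

## II. Problem Formulation

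In trial $k$ the controller applies $x_k\in\mathcal X\subset\mathbb R^n$, measures
$$y_k=h(x_k,\theta_k),\qquad\theta_k\in\Theta,$$
and pays $f(x_k,\theta_k)$. The main example is the lifted model of [1], extended by a disturbance:
$$\theta=(H,d),\qquad h(x,\theta)=Hx+d,\qquad f=\tfrac12\big(\|h(x,\theta)-r\|_Q^2+\|x\|_R^2\big),\tag{1}$$
with $Q,R\succ0$.

A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is. Norm balls, Toeplitz structure, linear fractional uncertainty and finite lists of faults are all of this kind.

**Assumption 1.** The sets $\Theta\neq\emptyset$ and $\mathcal X$ are compact and semialgebraic. The set $\mathcal X$ is convex, has nonempty interior, and lies in an open convex semialgebraic set $\mathcal O$. The maps $h$ and $f$ are continuous and semialgebraic on $\mathcal O\times\Theta$.

**Assumption 2.** The cost is a known function of $x$ and $h(x,\theta)$. Each $f(\cdot,\theta)$ is $\lambda$-strongly convex, with $\lambda>0$. The gradient $g=\nabla_xf$ is jointly continuous and $L$-Lipschitz in $x$.

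The controller knows $h,f,\Theta,\mathcal X$ and $T$. Its static regret is
$$J_{\rm s}(T)=\sum_{k=1}^Tf(x_k,\theta_k)-\min_{x\in\mathcal X}\sum_{k=1}^Tf(x,\theta_k).$$
Let $V^{\rm det}(T)$ and $V^{\rm ran}(T)$ be the infima of $\sup_{\theta_1,\dots,\theta_T}\mathbb EJ_{\rm s}(T)$ over deterministic and randomized causal controllers, respectively. Then $0\le V^{\rm ran}\le V^{\rm det}\le CT$.

To define genericity, fix $h$, $\Theta$, a set $\mathcal X_0$ and a cost $f_0$. A *task* consists of an input set $\mathcal X=\mathcal X_0+a\subset\mathcal O$ and a cost from one of two families:

- **(T1)** $f=f_0+\omega^\top x$, with task parameters $(a,\omega)$;
- **(T2)** $f=f_0+\frac12\|x\|_R^2$, where $f_0$ is convex in $x$, with task parameters $(a,R)$ and $R\succ0$.

The second family stays within the cost structure of [1].

Let $\mathcal P$ be the weakly compact set of probability measures on $\Theta$, and let $\Pi$ be the projection onto $\mathcal X$. For $\mu\in\mathcal P$ define
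$$F_\mu=\int f(\cdot,\theta)\,d\mu(\theta),\qquad x_\mu=\arg\min_{\mathcal X}F_\mu,\qquad w_\mu=x_\mu-\nabla F_\mu(x_\mu).$$
Thus $x_\mu=\Pi(w_\mu)$. The set $\mathcal X^*=\{x_\mu:\mu\in\mathcal P\}$ contains every input that can be optimal in hindsight. By Carathéodory's theorem, each pair $(x_\mu,w_\mu)$ is produced by a measure with at most $n+1$ atoms.

**Definition 1.** Two plants $\theta,\theta'$ *collide* at $x\in\mathcal O$ if $h(x,\theta)=h(x,\theta')$.

- The collision is *relevant* if $x=x_\mu$ for some $\mu$ such that $\Pi$ is $C^1$ near $w_\mu$ and
$$D\Pi(w_\mu)\big(g(x,\theta')-g(x,\theta)\big)\ne0.$$
- It is *persistent* if there are pairs $(\theta_u,\theta'_u)$ that collide at $u$ and tend to $(\theta,\theta')$ as $u\to x$.
- It is *masked* if, for some $q\ge0$ and all $(u,s)$ near $(x,0)\in\mathbb R^n\times\mathbb R^q$,
$$h(u,\alpha'(s))=h\big(u,\alpha(\tau(u,s))\big).\tag{2}$$
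Here $\alpha,\alpha'$ are continuous maps from a neighborhood of $0\in\mathbb R^q$ into $\Theta$, with $\alpha(0)=\theta$ and $\alpha'(0)=\theta'$. The map $\tau$ is $C^2$, with $\tau(x,0)=0$ and $\partial_s\tau(x,0)$ invertible.

At a point of $\mathcal X^*\cap\operatorname{int}\mathcal X$, relevance means that the two gradients differ. Masking means that two families of plants produce the same outputs, up to a relabeling that depends smoothly on the input. Every masked collision is persistent.

## III. Regret Analysis

**Theorem 1 (Classification).** Consider a family (T1) or (T2) satisfying Assumptions 1 and 2. In case (T2), consider only tasks with $0\notin\mathcal X^*$. Outside a semialgebraic set of task parameters of measure zero, exactly one row of the following table applies.

| Class | Condition | $V^{\rm det}(T)$ | $V^{\rm ran}(T)$ |
|---|---|---|---|
| 0 | $\mathcal X^*$ is a point | $0$ | $0$ |
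| I | $\mathcal X^*$ is not a point, and no relevant collision is persistent | $\asymp\log T$ | $\asymp\log T$ |
| II | Some relevant collision is persistent, but none is masked | $\asymp T$ | $\asymp\log T$ |
| III | Some relevant collision is masked | $\asymp T$ | $\gtrsim\sqrt T$ and $\lesssim\sqrt{T\log T}$ |

In Class III, $V^{\rm ran}(T)\asymp\sqrt T$ if $\mathcal X^*\subset\operatorname{int}\mathcal X$. All bounds except the logarithmic upper bounds hold for every task.

The restriction in (T2) is automatic when $0\notin\mathcal X$, as in the application in [1].

The proof repeatedly uses three inequalities. For $\mu,\nu\in\mathcal P$ put $v_{\mu\nu}=\nabla F_\nu(x_\mu)-\nabla F_\mu(x_\mu)$. Then
$$F_\mu(u)-F_\mu(x_\mu)\ge\tfrac\lambda2\|u-x_\mu\|^2\qquad(u\in\mathcal X),\tag{3}$$
$$\tfrac\lambda2\|x_\nu-x_\mu\|^2\le F_\nu(x_\mu)-F_\nu(x_\nu)\le v_{\mu\nu}^\top(x_\mu-x_\nu),\tag{4}$$
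$$\|\Pi(w_\mu-v_{\mu\nu})-\Pi(w_\mu)\|\le(2+L)\|x_\nu-x_\mu\|.\tag{5}$$
The first two follow from strong convexity and optimality. The third follows from nonexpansiveness of $\Pi$ and $\|w_\mu-v_{\mu\nu}-w_\nu\|\le(1+L)\|x_\mu-x_\nu\|$. By (4), $x_\mu$ and $w_\mu$ are weakly continuous in $\mu$ and Lipschitz in total variation. In particular, $\mathcal X^*$ is compact.

We also use the standard bound for projected gradient descent on $\lambda$-strongly convex losses [3]. With steps $1/(\lambda k)$ and conditionally unbiased gradient estimates $\hat g_k$, the expected regret against any fixed feasible point is at most
$$\sum_{k=1}^T\frac{\mathbb E\|\hat g_k\|^2}{2\lambda k}.\tag{6}$$

Finally, we use the following facts about semialgebraic sets and maps [13], [14].

- **(S1)** First-order definitions preserve semialgebraicity. A semialgebraic family of nonempty sets has a semialgebraic selection.
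- **(S2)** Every set is a finite disjoint union of semialgebraic $C^2$ manifolds. A map on such a manifold is $C^2$ outside a closed subset of lower dimension.
- **(S3)** For $A\neq\emptyset$, $\dim(\overline A\setminus A)<\dim A$. A set with $n$-dimensional fibers over a base $A$ has dimension $n+\dim A$.
- **(S4)** The critical values of a $C^1$ map between manifolds have lower dimension than the target.

### A. Lower Bounds

If the plants are drawn independently from $\mu$, then (3) gives
$$\mathbb EJ_{\rm s}(T)\ge\frac\lambda2\,\mathbb E\sum_{k=1}^T\|x_k-x_\mu\|^2.\tag{7}$$

**Lemma 2.** If $\mathcal X^*$ is not a point, then $V^{\rm ran}(T)\gtrsim\log T$.

*Proof.* Some two plants $\theta,\theta'$ have different optimal inputs, since a common optimal input would minimize every $F_\mu$. Let $\mu_s=(1-s)\delta_\theta+s\delta_{\theta'}$. The curve $s\mapsto x_{\mu_s}$ is continuous, semialgebraic and nonconstant. Hence one coordinate is $C^1$ with nonvanishing derivative on a compact subinterval of $(0,1)$.

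Draw $s$ from a smooth prior of finite Fisher information supported there, and then draw the plants from $\mu_s$. Even if past plants are revealed, the controller has only $k-1$ Bernoulli observations before trial $k$. The van Trees inequality [15] gives $\mathbb E\|x_k-x_{\mu_s}\|^2\ge c/k$. Apply (7). ∎

**Proposition 3.** A relevant persistent collision implies $V^{\rm det}(T)\gtrsim T$.

*Proof.* Let $(\theta,\theta')$ be such a collision at $x=x_{\mu_0}$, where $\mu_0$ is finitely supported and witnesses relevance. For small $p>0$ put
$$\mu=(1-p)\mu_0+p\delta_\theta,\qquad\mu'=(1-p)\mu_0+p\delta_{\theta'},\qquad z=x_\mu,\quad z'=x_{\mu'}.$$
By (4), both $z$ and $z'$ lie within $Cp$ of $x$, and $F_\mu(z')-F_\mu(z)\le Cp^2$. Since $v_{\mu\mu'}=p(g(z,\theta')-g(z,\theta))$, relevance and (5) give $\|z-z'\|\ge cp$. By (3), there is $K$, independent of $p$, such that
$$2F_\mu(u)-F_\mu(z)-F_\mu(z')\ge p^2\qquad\text{if }u\in\mathcal X,\ \|u-x\|>Kp.\tag{8}$$

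Fix a deterministic controller. We construct two plant sequences with identical outputs, so that it applies the same input $u=x_k$ to both. With probability $1-p$, give both sequences the same plant, drawn from $\mu_0$. With probability $p$, give them the pair $(\theta_u,\theta'_u)$ if $\|u-x\|\le Kp$, and the pair $(\theta,\theta)$ otherwise.

Add the regret of the first sequence against $z$ to that of the second against $z'$. If $\|u-x\|>Kp$, the expected increment is the left side of (8). Otherwise it equals
$$F_\mu(u)-F_\mu(z)+F_{\mu'}(u)-F_{\mu'}(z')+o(p^2)\ \ge\ \tfrac\lambda4\|z-z'\|^2-o(p^2).$$
To justify the error term, note that $\|u-z\|=O(p)$ and that $g(\cdot,\theta_u)\to g(\cdot,\theta)$ uniformly on $\mathcal X$ as $p\to0$. Replacing $\theta_u$ by $\theta$ therefore changes $p[f(u,\theta_u)-f(z,\theta_u)]$ by $o(p^2)$, uniformly in $u$. The primed term is treated in the same way.

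For a fixed small $p$, every increment has expectation at least $cp^2$. Some realization of one of the sequences thus has regret at least $cp^2T/2$. ∎

The next lemma expresses the familiar tradeoff between information and deviation from the optimum [7], [11].

**Lemma 4.** Suppose $\mu^\epsilon=\mu+\epsilon\sigma\in\mathcal P$ for small $\epsilon>0$. Let $P_u$ and $P_u^\epsilon$ be the measurement laws at input $u$ under $\mu$ and $\mu^\epsilon$. Assume that, for some $\beta\in(0,1]$ and all $u\in\mathcal X$,
$$\|x_{\mu^\epsilon}-x_\mu\|\ge c\epsilon,\qquad{\rm KL}(P_u\|P_u^\epsilon)\le C\epsilon^2\|u-x_\mu\|^{2\beta}.$$
Then $V^{\rm ran}(T)\gtrsim T^{\beta/(1+\beta)}$.

*Proof.* Take $\epsilon^2=T^{-1/(1+\beta)}$. Put $S=\sum_k\|x_k-x_\mu\|^2$ and $S'=\sum_k\|x_k-x_{\mu^\epsilon}\|^2$. If $\mathbb E_\mu S>T\epsilon^2$, then (7) proves the claim.

Otherwise, the chain rule and Jensen's inequality bound the divergence between the two laws of the entire history by $CT\epsilon^{2+2\beta}=C$. We always have $S+S'\ge2t$, where $t=c^2T\epsilon^2/4$. The Bretagnolle–Huber inequality [16] gives
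$$\mathbb P_\mu(S\ge t)+\mathbb P_{\mu^\epsilon}(S<t)\ge e^{-C}/2.$$
Hence $\mathbb E_\mu S+\mathbb E_{\mu^\epsilon}S'\gtrsim T\epsilon^2$, and (7) applies again. ∎

To check the hypothesis we use $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. It implies
$${\rm KL}(P\|P')\le\int\Big(\frac{dP'}{dP}-1\Big)^2dP\qquad\text{if }\Big|\frac{dP'}{dP}-1\Big|\le\frac12.\tag{9}$$

**Proposition 5.** A relevant masked collision implies $V^{\rm ran}(T)\gtrsim\sqrt T$.

*Proof.* Let the collision occur at $x=x_{\mu_0}$, where $\mu_0$ witnesses relevance. We have $q\ge1$, since otherwise the two costs would agree near $x$.

Choose a small ball $B$ around $0\in\mathbb R^q$. Then choose small balls $B'$ around $0$ and $U$ around $x$ such that, on a neighborhood of $\overline U\times\overline{B'}$, identity (2) holds and $\tau(u,\cdot)$ is a diffeomorphism into $B$. Let $s'$ have a smooth density compactly supported in $B'$, and let $\rho_u$ be the density of $\tau(u,s')$. Since $\tau$ is $C^2$, the change of variables formula gives
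$$\|\rho_u\|_\infty\le C,\qquad\|\rho_u-\rho_z\|_\infty\le C\|u-z\|\qquad(u,z\in U).$$

Let $\nu$ be the image under $\alpha$ of the uniform law on $B$, and let $\nu'$ be the law of $\alpha'(s')$. Put
$$\mu=(1-2p)\mu_0+p\nu+p\nu',\qquad z=x_\mu,$$
with $p>0$ fixed and small enough that $z\in U$. Let $\nu''$ be the law of $\alpha(\tau(z,s'))$, and set $\sigma=\nu'-\nu''$. Since $\nu''\le C\nu$, we have $|\sigma|\le C\mu$. Thus $\mu^\epsilon\in\mathcal P$ for small $\epsilon$.

Next, $v_{\mu\mu^\epsilon}=\epsilon\bar v$ with $\bar v=\int g(z,\cdot)\,d\sigma$. If $B$, $B'$ and $p$ are small, then $\bar v$ is close to $g(x,\theta')-g(x,\theta)$ and $w_\mu$ is close to $w_{\mu_0}$. Hence $D\Pi(w_\mu)\bar v\ne0$, and (5) gives $\|x_{\mu^\epsilon}-z\|\ge c\epsilon$.

For $u\in U$, identity (2) shows that $P_u^\epsilon-P_u$ is the image of $\epsilon(\rho_u-\rho_z)\,ds$ under $s\mapsto h(u,\alpha(s))$. The measure $P_u$ dominates $p$ times the image of the uniform law under the same map. Therefore
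$$|P_u^\epsilon-P_u|\le C\epsilon\|u-z\|\,P_u.$$
For $u\notin U$ the same bound follows from $|\sigma|\le C\mu$ and $\|u-z\|\ge c$. Apply (9) and Lemma 4 with $\beta=1$. ∎

### B. What a Single Trial Reveals

The following result is the central step. It shows that a small perturbation of the input removes every ambiguity other than those used in the lower bounds.

**Proposition 6 (Structure of collisions).** There are semialgebraic sets $Z\subset\mathcal O$ and $\Gamma^{\rm ran}\subset\mathcal O\times\Theta$, independent of the task, with the following properties.

(a) $\dim Z<n$, and every collision at an input outside $Z$ is persistent.

(b) For **every** $\theta\in\Theta$, the set $\{u\in\mathcal O:(u,\theta)\notin\Gamma^{\rm ran}\}$ has dimension less than $n$.

(c) If $\theta,\theta'$ collide at $x$ and $(x,\theta),(x,\theta')\in\Gamma^{\rm ran}$, then the collision is masked.

*Proof.* Let $Z$ be the set of inputs admitting a collision that is not persistent. It is semialgebraic by (S1). If it contained an open set, (S1) and (S2) would give a continuous selection of such collisions on a smaller open set. These collisions would be persistent, a contradiction. This proves (a).

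*Step 1: a partition of the plants.* Let $G$ be any semialgebraic map on $\mathcal O\times\Theta$. For a manifold $\mathcal C\subset\Theta$, let $W_{\mathcal C}$ be the set of points near which $G|_{\mathcal O\times\mathcal C}$ is $C^2$. We claim that $\Theta$ has a finite partition into semialgebraic $C^2$ manifolds $\mathcal C$ such that
$$\dim\{u:(u,\theta)\notin W_{\mathcal C}\}<n\qquad\text{for every }\theta\in\mathcal C.\tag{10}$$

Start with a partition from (S2). The complement of $W_{\mathcal C}$ has dimension less than $n+\dim\mathcal C$. By (S3), the plants in $\mathcal C$ that violate (10) form a set of dimension less than $\dim\mathcal C$. Remove its relative closure from $\mathcal C$, and repeat the construction on the removed set. The dimension drops each time, so the process ends.

*Step 2: a filtration of the data.* Let $\Psi(u,\theta)=(u,h(u,\theta))$, and let $N_0$ be the whole input-output space. Suppose a nonempty closed semialgebraic set $N_j$ has been defined. Let $N_j^\circ$ be the set of points near which $N_j$ is a $C^2$ manifold of dimension $\dim N_j$.

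Apply Step 1 to $G=(h,\mathbf 1_{N_j}\circ\Psi)$, and for each resulting manifold put
$$W_{j,\mathcal C}=W_{\mathcal C}\cap\Psi^{-1}(N_j^\circ).$$
The indicator is locally constant on $W_{\mathcal C}$, and $N_j^\circ$ is open in $N_j$. Hence $W_{j,\mathcal C}$ is open in $\mathcal O\times\mathcal C$, and $\Psi:W_{j,\mathcal C}\to N_j^\circ$ is a $C^2$ map of manifolds.

Let $N_{j+1}$ be the closure of the union of $N_j\setminus N_j^\circ$ and the critical values of these maps. By (S2)–(S4), $\dim N_{j+1}<\dim N_j$, so the sequence reaches the empty set. Define
$$\Gamma^{\rm ran}=\bigcup_{j,\mathcal C}\big(W_{j,\mathcal C}\setminus\Psi^{-1}(N_{j+1})\big).$$

*Step 3: proof of (b).* Fix $\theta$, and discard the exceptional inputs in (10) for each of the finitely many levels $j$. For any remaining $u$, the point $\Psi(u,\theta)$ lies in some $N_j\setminus N_{j+1}\subset N_j^\circ$. Thus $(u,\theta)\in\Gamma^{\rm ran}$.

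*Step 4: proof of (c).* The two points have the same image under $\Psi$, so they enter $\Gamma^{\rm ran}$ at the same level $j$. Let $\mathcal C$ and $\mathcal C'$ be their manifolds. At both points $\Psi$ is a submersion into $N_j^\circ$. Its first component is $u$, so $\partial_\theta h$ has rank $q=\dim N_j-n$ on the tangent spaces of both manifolds.

Choose a $C^2$ map $\alpha$ from a neighborhood of $0\in\mathbb R^q$ into $\mathcal C$, with $\alpha(0)=\theta$ and $\partial_\theta h\,D\alpha(0)$ injective. Then $A(u,s)=\Psi(u,\alpha(s))$ is a local $C^2$ diffeomorphism into $N_j^\circ$. Construct $\alpha'$ and $A'$ likewise. The local diffeomorphism $A^{-1}\circ A'$ preserves $u$, so it has the form $(u,s)\mapsto(u,\tau(u,s))$. This gives (2). ∎

### C. Logarithmic Regret

Put $\Gamma^{\rm det}=(\mathcal O\setminus Z)\times\Theta$. In this subsection $\Gamma$ denotes either $\Gamma^{\rm det}$ or $\Gamma^{\rm ran}$. A *$\Gamma$-collision* at $u$ is a collision with $(u,\theta),(u,\theta')\in\Gamma$. Let $\mathcal D(u)$ be the set of the corresponding differences $g(u,\theta')-g(u,\theta)$. This set does not depend on the task, because the added cost term cancels.

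Let $\mathcal H$ be the set of tasks that have a relevant $\Gamma$-collision. It is semialgebraic by (S1), since measures with $n+1$ atoms suffice. By (S3), $\overline{\mathcal H}\setminus\mathcal H$ has measure zero. Perturbations of cost and constraints are a standard route to genericity in semialgebraic optimization [17].

For the rest of this subsection, fix a task outside $\overline{\mathcal H}$. In case (T2), assume also that $0\notin\mathcal X^*$.

**Lemma 7.** There is $\kappa>0$ such that, for every $\mu\in\mathcal P$, $u\in B(x_\mu,\kappa)$ and $v\in\mathcal D(u)$, the function $v^\top\Pi$ is constant on $B(w_\mu,\kappa)$.

*Proof.* Suppose $\Pi$ is $C^1$ near some $w\in B(w_\mu,\kappa)$ and $D\Pi(w)v\ne0$. Put
$$t=u-\Pi(w),\qquad\zeta=\Pi(w)-w-\nabla F_\mu(u).$$
Then $\|t\|\le2\kappa$ and $\|\zeta\|\le(2+L)\kappa$.

Translate $\mathcal X$ by $t$, and change the cost so that its gradient at $u$ increases by $\zeta$. In case (T1), add $\zeta$ to $\omega$. In case (T2), add to $R$ the symmetric matrix
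$$\frac{\zeta u^\top+u\zeta^\top}{\|u\|^2}-\frac{(\zeta^\top u)\,uu^\top}{\|u\|^4}.\tag{11}$$
This matrix maps $u$ to $\zeta$. Its norm is $O(\kappa)$, because $\mathcal X^*$ is compact and avoids zero.

In the new task, $u-\nabla F_\mu(u)=w+t$. The new projection maps $w+t$ to $u$ and has derivative $D\Pi(w)$ there. Thus $u$ is optimal for $\mu$, and the collision defining $v$ is relevant. We have found a task in $\mathcal H$ within distance $O(\kappa)$, uniformly in $\mu,u,v,w$. For small $\kappa$ this is impossible.

By (S2), it follows that $D\Pi(w)v=0$ for almost every $w\in B(w_\mu,\kappa)$. The derivative $D\Pi$ is symmetric, since $\Pi$ is the gradient of $\frac12\|w\|^2-\frac12\operatorname{dist}(w,\mathcal X)^2$. The Lipschitz function $v^\top\Pi$ therefore has zero gradient almost everywhere on the ball. ∎

Gradient descent is not directly available here. The gradient may be observable only near the possibly nonconvex set $\mathcal X^*$, and only in some directions. The next lemma shows that the observable part controls suboptimality.

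**Lemma 8.** There is a continuous vector-valued map $\phi$ on $\mathcal X\times\Theta$ with $\|\phi\|\le1/2$ such that $\phi(u,\theta)=\phi(u,\theta')$ at every $\Gamma$-collision. Moreover, for some $K>0$ and all $\mu,\nu\in\mathcal P$,
$$F_\nu(x_\mu)-F_\nu(x_\nu)\le K\Big\|\int\phi(x_\mu,\cdot)\,d(\nu-\mu)\Big\|^2.\tag{12}$$

*Proof.* Cover $\mathcal X^*$ by finitely many balls $B(o_i,\kappa/4)$ with $o_i\in\mathcal X^*$. Let $\chi_i$ be continuous, equal to one on this ball and zero outside $B(o_i,\kappa/2)$. Let $P_i$ be the orthogonal projector onto the vectors perpendicular to all of $\bigcup_{u\in B(o_i,\kappa/2)}\mathcal D(u)$. Set
$$\phi(u,\theta)=c_0\big(\chi_i(u)P_ig(u,\theta)\big)_i,$$
with $c_0>0$ small enough that $\|\phi\|\le1/2$. By construction, $\phi$ agrees at $\Gamma$-collisions.

Fix $\mu,\nu$ and an index $i$ with $x_\mu\in B(o_i,\kappa/4)$. Put $e=\|P_iv_{\mu\nu}\|$. The norm in (12) is at least $c_0e$.

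Consider the path $z_s=x_{(1-s)\mu+s\nu}$. As long as $\|z_s-x_\mu\|\le\kappa/4$, we have $B(o_i,\kappa/2)\subset B(z_s,\kappa)$. Lemma 7 then shows that $(I-P_i)z_s$ is locally constant in $s$. On this initial part of the path, $z_s-x_\mu$ thus lies in the range of $P_i$, and (4) gives
$$\|z_s-x_\mu\|\le2e/\lambda.$$
If $e<\lambda\kappa/8$, the distance never reaches $\kappa/4$. Then (4) at $s=1$ bounds the left side of (12) by $2e^2/\lambda$. If $e\ge\lambda\kappa/8$, then (12) holds for large $K$ because $f$ is bounded on $\mathcal X\times\Theta$. ∎

Inequality (12) plays the role of a bounded information ratio [18]. We turn it into a controller by the fixed-point method of defensive forecasting [19].

**Proposition 9.** For $\Gamma=\Gamma^{\rm det}$, a deterministic controller achieves $J_{\rm s}(T)\lesssim\log T$. For $\Gamma=\Gamma^{\rm ran}$, a randomized controller achieves this bound almost surely on every plant sequence.

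*Proof.* Define
$$\xi(\mu,\theta)=\phi(x_\mu,\theta)-\int\phi(x_\mu,\cdot)\,d\mu,$$
so that $\|\xi\|\le1$. For $z\in\mathcal X$, let $b_z(\mu)$ minimize over $\|b\|\le1/2$ the function
$$\max_{\theta\in\Theta}\Big[f(x_\mu,\theta)-f(z,\theta)-4K\big(b^\top\xi(\mu,\theta)-\|b\|^2\big)\Big].$$
This function is jointly continuous and strictly convex in $b$. Hence $b_z(\mu)$ is unique and continuous in $\mu$. By the minimax theorem and (12), the minimum equals
$$\max_{\nu\in\mathcal P}\Big[F_\nu(x_\mu)-F_\nu(z)-K\Big\|\int\xi(\mu,\cdot)\,d\nu\Big\|^2\Big]\le0.$$
Since $|b^\top\xi|\le\|b\|\le1/2$, we obtain, for every $\theta$,
$$f(x_\mu,\theta)-f(z,\theta)\le4K\log\big(1+b_z(\mu)^\top\xi(\mu,\theta)\big).\tag{13}$$

Let $\mathcal N\subset\mathcal X$ be a $1/T$-net with $|\mathcal N|\le(CT)^n$, and give its points initial weights $m_1(z)=1$. Choose $\delta>0$ so that moving the input by at most $\delta$ changes $f$ and $\phi$ by at most $1/T$. In trial $k$ the controller takes four steps.

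1. Choose $\mu_k\in\mathcal P$ such that
$$\sum_{z\in\mathcal N}m_k(z)\,b_z(\mu_k)^\top\xi(\mu_k,\theta)\le0\qquad\text{for all }\theta\in\Theta.\tag{14}$$
2. Apply $x_k\in\mathcal X\cap B(x_{\mu_k},\delta)$. The deterministic controller chooses it outside $Z$. The randomized controller draws it uniformly.
3. Choose $\hat\theta_k$ with $(x_k,\hat\theta_k)\in\Gamma$ and $h(x_k,\hat\theta_k)=y_k$.
4. Set $m_{k+1}(z)=m_k(z)\big(1+b_z(\mu_k)^\top\xi(\mu_k,\hat\theta_k)\big)$.

For Step 1, integrate the left side of (14) against $\nu$. The result is continuous in $\mu_k$, affine in $\nu$, and zero when $\nu=\mu_k$. Ky Fan's inequality [20] on the compact convex set $\mathcal P$ supplies $\mu_k$ for which it is nonpositive for all $\nu$. The set of solutions has a closed graph as a function of the weights, so the choice can be made measurable.

For Step 3, Proposition 6 gives $(x_k,\theta_k)\in\Gamma$, surely or almost surely. Hence $\hat\theta_k$ exists, and $\phi(x_k,\hat\theta_k)=\phi(x_k,\theta_k)$. Consequently,
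$$\|\xi(\mu_k,\hat\theta_k)-\xi(\mu_k,\theta_k)\|\le2/T.$$

The weights remain positive, and by (14) their sum never increases. Thus $m_{T+1}(z)\le|\mathcal N|$. Summing (13) gives, for each $z\in\mathcal N$,
$$\sum_{k=1}^T\big[f(x_k,\theta_k)-f(z,\theta_k)\big]\le1+4K\big(2+\log|\mathcal N|\big).$$
Passing from $\mathcal N$ to $\mathcal X$ adds a constant. ∎

### D. Proof of Theorem 1

In Class 0, applying the common optimal input gives zero regret. All lower bounds follow from Lemma 2 and Propositions 3 and 5. Proposition 3 also shows that Class 0 is disjoint from Classes II and III.

Take as exceptional set the union of the sets $\overline{\mathcal H}\setminus\mathcal H$ for the two choices of $\Gamma$. By Proposition 6, a Class I task has no relevant $\Gamma^{\rm det}$-collision, and a Class II task has no relevant $\Gamma^{\rm ran}$-collision. A nonexceptional task of either class therefore lies outside the corresponding $\overline{\mathcal H}$, and Proposition 9 applies.

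The upper bounds in Class III are known results that use only cost values. Hazan and Levy [6] prove expected regret $O(\sqrt{T\log T})$ for any fixed sequence of uniformly bounded, smooth and strongly convex costs on a convex body.

If $\mathcal X^*\subset\operatorname{int}\mathcal X$, we follow [4], [5]. Keep gradient iterates $z_k$ in $\operatorname{conv}\mathcal X^*$ and apply $x_k=z_k+\delta_ku_k$. Here $u_k$ is uniform on the unit sphere and $\delta_k=\delta_1k^{-1/4}$, with $\delta_1$ small enough for feasibility. The vector $(n/\delta_k)f(x_k,\theta_k)u_k$ is an unbiased gradient estimate for the cost averaged over a ball of radius $\delta_k$. Averaging over the ball or the sphere preserves strong convexity and changes the cost by at most $L\delta_k^2/2$. By (6), the expected regret is at most
$$C\sum_{k=1}^T\big(k^{-1}\delta_k^{-2}+\delta_k^2\big)\lesssim\sqrt T.\qquad∎$$

## IV. The Convex Uncertainty Problem

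We now specialize to model (1) with convex $\Theta$, retaining Assumption 1. Define
$$\mathcal S=\operatorname{span}(\Theta-\Theta),\qquad\mathcal L_x:\mathcal S\ni(E,e)\mapsto Ex+e,\qquad\varrho=\max_{x\in\mathbb R^n}\operatorname{rank}\mathcal L_x.$$
The rank equals $\varrho$ outside the zero set of a nonzero polynomial. It can therefore be found, almost surely, from one random input.

**Theorem 10 (Rank test).** The following statements hold for every task.

(a) If $\varrho=\dim\mathcal S$, then $V^{\rm det}(T)\lesssim\log T$.

(b) If $\varrho<\dim\mathcal S$ and $\operatorname{rank}\mathcal L_x=\varrho$ for some $x\in\mathcal X^*\cap\operatorname{int}\mathcal X$, then the task is in Class III and all bounds for that class apply.

*Proof.* (a) Perturb each gradient iterate within $\mathcal X$, by at most $k^{-2}$, to an input $x_k$ at which $\mathcal L_{x_k}$ is injective. Fix $\theta_0\in\Theta$. The linear equation
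$$\mathcal L_{x_k}(\theta_k-\theta_0)=y_k-h(x_k,\theta_0)\tag{15}$$
determines $\theta_k$. Exact gradients are thus available, and (6) applies.

(b) We use a maximal-rank argument from the theory of matrix spaces [21]. Take a nonzero $S_0=(E,e)\in\ker\mathcal L_x$. Then $E\neq0$. Choose $S_1,\dots,S_\varrho\in\mathcal S$ whose images form a basis of the range of $\mathcal L_x$. By maximality of the rank, their images under $\mathcal L_u$ form a basis of its range for all $u$ near $x$. Hence
$$\mathcal L_uS_0=\sum_{i=1}^{\varrho}t_i(u)\,\mathcal L_uS_i,\tag{16}$$
where $t$ is smooth and $t(x)=0$.

For $\theta$ in the relative interior of $\Theta$ and small $\epsilon>0$, put
$$\alpha(s)=\theta+\sum_is_iS_i,\qquad\alpha'(s)=\alpha(s)+\epsilon S_0,\qquad\tau(u,s)=s+\epsilon t(u).$$
By (16), these maps define a masked collision at $x$. Its gradient difference is $\epsilon E^\top Q(h(x,\theta)-r)$.

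If this vanished for all such $\theta$, we would have $E^\top Q\mathcal L_x=0$. However, differentiating (16) at $x$ shows that $\operatorname{range}E\subset\operatorname{range}\mathcal L_x$. This would force $E^\top QE=0$, a contradiction. The collision is therefore relevant for some $\theta$. ∎

The test depends on the directions of the uncertainty and not on its size.

**Corollary 11 (Standard uncertainty models).** Let $M$ have full column rank, $W\succ0$ and $\gamma>0$. Write $\|\Delta\|_W$ for the induced weighted norm.

(a) For $H=M(I+\Delta)$ with $\|\Delta\|_W\le\gamma$, $d=0$ and $n\ge2$, the task is in Class III whenever the optimal input for $M$ is nonzero and interior.

(b) If $\Delta$ is restricted to be diagonal and $d=0$, then $V^{\rm det}(T)\lesssim\log T$ for every task.

(c) Consider time-invariant plants with $n_u$ input channels, $\ell$ impulse response coefficients, zero initial state and trial length $N\ge\ell$. Let $d=0$, and let the coefficients range over a convex set with nonempty interior. Then $\varrho=\dim\mathcal S$ if and only if $N\ge n_u\ell$.

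(d) If $H$ is uncertain and $d$ ranges independently over a set with nonempty interior, then $\varrho<\dim\mathcal S$.

*Proof.* In (a), $\dim\mathcal S=n^2$ and $\operatorname{rank}\mathcal L_x=n$ for all $x\ne0$. In (b), $\mathcal L_x$ is injective when no entry of $x$ vanishes.

In (c), each output channel provides $N$ numbers for $n_u\ell$ unknowns, which proves necessity. For sufficiency, apply impulses to successive channels at times $0,\ell,\dots,(n_u-1)\ell$. In (d), $\dim\mathcal S$ exceeds the output dimension. ∎

The small input perturbations used so far rely on exact measurements. With noise, the rank must be tested on all of $\mathcal X^*$.

**Theorem 12 (Measurement noise).** Suppose each measurement is corrupted by independent zero-mean Gaussian noise with known covariance $\Sigma\succ0$. Regret is still measured by $f$.

(a) If $\mathcal L_x$ is injective for every $x\in\mathcal X^*$, then $V^{\rm ran}(T)\lesssim\log T$.

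(b) For almost every $(r,R)$ with $\mathcal X^*\subset\operatorname{int}\mathcal X\setminus\{0\}$, failure of this condition implies $V^{\rm ran}(T)\asymp\sqrt T$.

*Proof.* (a) On the compact set $\mathcal X^*$, the least-squares solution $\hat\theta_k$ of (15) is conditionally Gaussian, with mean $\theta_k$ and a known, bounded covariance. The map $g(x_k,\cdot)$ is quadratic. Subtracting a known vector from $g(x_k,\hat\theta_k)$ therefore gives an unbiased estimate of $g_k=g(x_k,\theta_k)$ with bounded second moment.

Given an iterate $z_k\in\mathcal X$, apply Ky Fan's inequality to $(\mu,\nu)\mapsto\nabla F_\nu(x_\mu)^\top(x_\mu-z_k)$, which is nonpositive on the diagonal. It yields $x_k\in\mathcal X^*$ such that $g(x_k,\theta)^\top(x_k-z_k)\le0$ for all $\theta$. Apply this input, and update $z_k$ by stochastic gradient descent on
$$l_k(z)=g_k^\top(z-x_k)+\tfrac\lambda2\|z-x_k\|^2.$$
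We have $l_k(z_k)\ge0$ and $f(x_k,\theta_k)-f(z,\theta_k)\le-l_k(z)$. The regret is thus at most the regret on the losses $l_k$, and (6) applies.

(b) The cost computed from the noisy output, minus $\frac12\operatorname{tr}(Q\Sigma)$, is unbiased and has bounded second moment. The last argument of Section III-D gives the upper bound.

Call $(r,R)$ *hard* if some $\mu$ has $x_\mu\in\operatorname{int}\mathcal X$ and two atoms $\theta,\theta'$ that collide at $x_\mu$ with different gradients. In that case take $\sigma=\delta_{\theta'}-\delta_\theta$. By (5), the optimum moves by at least $c\epsilon$. Let $p_u,p_u'$ be the Gaussian measurement densities of the two atoms. Inequality (9) gives
$${\rm KL}(P_u\|P_u^\epsilon)\le C\epsilon^2\int\frac{(p_u-p_u')^2}{p_u+p_u'}\le C\epsilon^2\int\big(\sqrt{p_u}-\sqrt{p_u'}\big)^2\le C\epsilon^2\|u-x_\mu\|^2.\tag{17}$$
The last step holds because the two means agree at $x_\mu$. Lemma 4 gives the lower bound for hard pairs.

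Now suppose $\mathcal L_x$ is not injective at $x=x_{\mu_0}$. Choose distinct plants $\theta,\theta'$ that collide at $x$, with $\theta'-\theta=(E,e)$, so that $E\ne0$. Mix arbitrarily small masses at both into $\mu_0$, and call the result $\mu$. Perturb $r$ so that $E^\top Q(h(x,\theta)-r)\ne0$. Then use (11) to perturb $R$ and restore $\nabla F_\mu(x)=0$.

Thus $(r,R)$ is a limit of hard pairs. The hard pairs form a semialgebraic set, by Carathéodory's theorem and (S1). By (S3), the limits that are not hard have measure zero. ∎

The simulation in [1] uses diagonal uncertainty and inputs in $[75,165]^{100}$. No feasible input has a zero entry, so Theorem 12(a) applies. Logarithmic static regret is attainable there without any decay of the uncertainty.

## V. Analytical Demonstration

### A. A Single Fault Mode Produces Class II

Take model (1) with $d=0$, $Q=R=I$, $r=(2,2)^\top$ and $\mathcal X=[1/2,2]^2$. Let $\Theta$ consist of the diagonal matrices with entries in $[1/2,3/2]$, together with the fault
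$$H_f=\begin{pmatrix}1&0\\1/4&3/4\end{pmatrix}.$$
The input $(1,1)^\top$ is optimal for $H=I$. There $I$ and $H_f$ collide, with gradient difference $(-1/4,1/4)^\top$. The collision is persistent, since $H_f$ collides at $u$ with $\operatorname{diag}\big(1,(u_1+3u_2)/(4u_2)\big)$. Proposition 3 gives $V^{\rm det}(T)\asymp T$.

On the other hand, a fixed diagonal plant agrees with $H_f$ on at most a line. Add a continuously distributed feasible perturbation of size at most $k^{-2}$ to each input. Declare a fault if $y_k=H_fx_k$, and otherwise recover the diagonal plant by division. This rule is almost surely correct, so (6) and Lemma 2 give $V^{\rm ran}(T)\asymp\log T$. Both arguments remain valid for nearby tasks.

### B. Exceptional Tasks Have Intermediate Rates

**Proposition 13.** For every rational $\beta\in(0,1)$, some nonlinear problem satisfying Assumptions 1 and 2 has $V^{\rm ran}(T)\asymp T^{\beta/(1+\beta)}$.

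*Proof.* Let $\mathcal X=[-1,1]^2$ and $\theta=(\iota,d_1,d_2)\in\{-1,1\}\times[0,1]^2$. Define
$$f(u,\theta)=\tfrac12\|u\|^2-\iota u_1+d_1,\qquad h(u,\theta)=\big(f(u,\theta),\ \iota|u_2|^\beta+d_2\big).$$

For the lower bound, let $\mu$ make the three components independent, with $\iota$ uniform and each $d_i$ of density $2\sin^2(\pi t)$. Take $d\sigma=\iota\,d\mu$. Then $x_\mu=0$ and $x_{\mu^\epsilon}=(\epsilon,0)$. The measurement densities given $\iota=\pm1$ are translates of each other by $O(\|u\|^\beta)$. Their square roots are Lipschitz with bounded support. As in (17), the divergence is at most $C\epsilon^2\|u\|^{2\beta}$, and Lemma 4 applies.

For the upper bound, set the second input coordinate to $\delta_k$ or $0$ with equal probability. Multiply the second output by $2\delta_k^{-\beta}$ or $-2\delta_k^{-\beta}$, respectively. This gives an unbiased estimate of $\iota_k$ with second moment $O(\delta_k^{-2\beta})$. Run gradient descent on the first coordinate. With $\delta_k^2=k^{-1/(1+\beta)}$, bound (6) gives expected regret at most
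$$C\sum_{k=1}^T\big(\delta_k^2+k^{-1}\delta_k^{-2\beta}\big)\lesssim T^{\beta/(1+\beta)}.\qquad∎$$

## VI. Conclusion

For generic semialgebraic tasks with smooth strongly convex costs and exact measurements, two local obstructions determine the price of model mismatch. A relevant persistent collision forces linear static regret on deterministic controllers. A relevant masked collision forces square-root regret on randomized ones. In the absence of the corresponding obstruction, logarithmic regret is attainable even though the uncertainty never shrinks.

The analysis determines growth in $T$, but not the sharp dependence on dimension. It leaves a factor $\sqrt{\log T}$ in Class III when constraints can be active. The general controller of Proposition 9 is not claimed to be computationally efficient. Classifications for dynamic regret, and for noisy measurements with nonconvex uncertainty, are not addressed here.
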